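# The Sample Complexity of Q-Learning over All Learning-Rate and Batch-Size Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is run to obtain a policy, but its sharp analyses concern the value table. For effective horizon $H$, known results give an $\varepsilon$-accurate table from $\widetilde O(H^4/\varepsilon^2)$ samples per state–action pair. They guarantee an $\varepsilon$-optimal greedy policy only after $\widetilde O(H^6/\varepsilon^2)$ samples. We determine the cost of the policy for unmodified synchronous Q-learning, up to logarithmic factors, for all $\varepsilon\le1$. With constant or rescaled linear learning rates it is $\widetilde\Theta(H^5/\varepsilon^2)$. With a geometric final decay it is $\widetilde O(H^4/\varepsilon^2)$. No deterministic schedule of batch sizes and learning rates in $(0,1]$ improves the exponent four, for the policy or for the table. The upper bounds follow from a new estimate showing that the Bellman residual of the last iterate is governed by the last learning rate, even when earlier rates are much larger.

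## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free method of reinforcement learning. Its finite-sample theory has focused on the effective horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor (Even-Dar and Mansour, 2003; Wainwright, 2019). Li et al. (2024) proved that $\widetilde O(H^4/\varepsilon^2)$ samples per state–action pair suffice to estimate the optimal value table to accuracy $\varepsilon$. They also proved a matching lower bound for constant and rescaled linear learning rates. Chen et al. (2026) give a recent account. Other algorithms need only $\widetilde\Theta(H^3/\varepsilon^2)$ samples, for the table and for an $\varepsilon$-optimal policy (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020).

These results leave two questions. The first concerns the policy that Q-learning returns. The greedy policy of a table can lose a factor $H$ relative to the error of the table (Singh and Yee, 1994), and this loss does occur in approximate value iteration (Scherrer and Lesner, 2012). The best policy guarantee we know for Q-learning is accordingly $\widetilde O(H^6/\varepsilon^2)$. The second question is whether a schedule outside the two standard families can do better.

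In least squares, geometric decay of the learning rate greatly improves the last iterate of SGD (Ge et al., 2019). That analysis follows each eigendirection of a fixed matrix. Q-learning has no such decomposition, because its transition matrix changes with the greedy policy, and the greedy policy is selected by the noise.

We answer both questions for synchronous Q-learning.

- **A last-step bound on the Bellman residual.** For a broad class of decaying schedules, the leading term of the final residual is $\widetilde O(H\sqrt{\eta_T})$, where $\eta_T$ is the last learning rate; see Theorem 3.1.
- **Lower bounds for every schedule.** On one MDP with 13 states, every schedule needs $\Omega(H^4/\varepsilon^2)$ samples, for the policy and for the table. For the policy, that many samples must be spent in a short terminal window; see Theorem 3.2.
- **An optimal schedule.** Geometric decay returns an $\varepsilon$-optimal policy from $\widetilde O(H^4/\varepsilon^2)$ samples, whereas the standard schedules need $\widetilde\Theta(H^5/\varepsilon^2)$; see Corollary 3.3.

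**Notation.** The letters $C,c$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors. We write $\|\cdot\|$ for the supremum norm, and $\vee,\wedge$ for maximum and minimum. Absolute values, squares and inequalities of vectors are entrywise. Measures are row vectors, so $\mu f=\sum_x\mu(x)f(x)$.

## 2 Preliminaries

**Problem setup.** Consider a finite MDP with state–action pairs $x\in\mathcal X=\mathcal S\times\mathcal A$, transition matrix $P\in\mathbb R^{\mathcal X\times\mathcal S}$, rewards $R\in[0,1]^{\mathcal X}$ and discount $\gamma\in(0,1)$. For a table $f\in\mathbb R^{\mathcal X}$, let $\overline f(s)=\max_af(s,a)$. The Bellman operator is
$$\mathcal TQ=R+\gamma P\overline Q .$$
Its fixed point is $Q^*$, and $V^*=\overline{Q^*}$. A deterministic policy $\pi$ has value functions $V^\pi,Q^\pi$ and a transition matrix $P^\pi$ on $\mathcal X$. It is $\varepsilon$-optimal if $\|V^*-V^\pi\|\le\varepsilon$.

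**Learning procedure.** A *schedule* is a deterministic sequence of rates $\eta_t\in(0,1]$ and batch sizes $B_t\ge1$, for $t=1,\dots,T$. Step $t$ draws independent next states $s_{t,i}(x)\sim P(x,\cdot)$ for every pair $x$ and sets
$$Q_t(x)=(1-\eta_t)Q_{t-1}(x)+\eta_t\Big[R(x)+\frac{\gamma}{B_t}\sum_{i=1}^{B_t}V_{t-1}(s_{t,i}(x))\Big],\qquad V_t=\overline{Q_t}.$$
The initial table $Q_0$ lies in $[0,H]^{\mathcal X}$, and hence so do all iterates. The output $\widehat\pi$ is any greedy policy of $Q_T$. The cost is $N=\sum_tB_t$ samples per pair.

**Learning-rate mass.** The *mass* of a set of steps is the sum of their rates. Let
$$r_t=\sum_{j>t}\eta_j$$
be the mass remaining after step $t$, so that $r_0$ is the total mass. If $r_0\ge1/2$, the *terminal window* is the shortest final run of steps with mass at least $1/2$. We write $N_{\rm end}$ for the sum of its batch sizes.

## 3 Main Results

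The upper bounds concern the Bellman residual, which controls both the table and its greedy policy $\pi$ (Williams and Baird, 1993). Indeed, contraction gives $\|Q-Q^*\|\vee\|Q-Q^\pi\|\le H\|\mathcal TQ-Q\|$, and therefore
$$\|V^*-V^\pi\|\le2H\|\mathcal TQ-Q\|.\tag{1}$$

Fix $\delta\in(0,1/2)$ and put $L=C_0\log(|\mathcal X|T/\delta)$. Here $C_0$ is a sufficiently large absolute constant, and $c_0$ below is a sufficiently small one.

**Assumption 1 (Regular decay).** All batch sizes equal one, and $r_0\ge6HL$. Call step $t$ *late* if $r_t<6HL$.

**A.** Every late step $t<T$ satisfies
$$1\le\frac{\eta_t}{\eta_{t+1}}\le\frac{1+r_t}{1+r_{t+1}}.$$

**B.** The largest late rate $\eta_{\max}$ is at most $c_0/(H^2L)$.

**Interpretation.** The two extremes allowed by part A are a constant rate and the geometric decay $\eta_t=\eta_T(1+\eta_T)^{T-t}$. Steps that are not late are unrestricted, so the schedule may begin with any warmup or stable phase. No assumption is made on the MDP.

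**Theorem 3.1 (Last-step residual bound).** Under Assumption 1, with probability at least $1-\delta$,
$$\|\mathcal TQ_T-Q_T\|\le\underbrace{CL^{7/2}H\sqrt{\eta_T}}_{\text{sampling noise}}+\underbrace{CL^{9/2}H^2\eta_{\max}}_{\text{higher order}}.$$

**Interpretation.** A single target can have standard deviation of order $H$. Averaging such targets at rate $\eta_T$ leaves an error of order $H\sqrt{\eta_T}$. The theorem says that all earlier noise, including its effect on the choice of actions, costs only logarithmic factors and a higher-order term. This holds even if the late rates fall by a factor of order $H$. The proof is assembled in Appendix B.1.

**Theorem 3.2 (Lower bounds for every schedule).** Let $H\ge30$ and $\varepsilon\in(0,1]$. There is an MDP with 13 states and two actions on which the following hold for every schedule, starting from $Q_0=0$.

1. If $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1/2$, then
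$$r_0\ge\frac H4\qquad\text{and}\qquad N_{\rm end}\ge\frac{H^4}{(400\varepsilon)^2}.$$
2. The table satisfies $\mathbb E\|Q_T-Q^*\|\ge c\min\{H,\,H^2/\sqrt N\}$.

**Interpretation.** Part 1 imposes two separate requirements. The whole run needs mass of order $H$ to propagate rewards. The last half unit of mass needs order $H^4/\varepsilon^2$ samples to select actions. A constant schedule pays the second cost on every unit of mass, which accounts for its extra factor $H$. Part 2 shows that no allocation of samples removes the overestimation caused by the maximum. The proof is in Appendix E.

### 3.1 Discussion and Related Works

**Value estimation.** Lemma C.1 contains a short proof of a value bound of the type obtained by Li et al. (2024). It subtracts averaged noise from the iterates, as in Wainwright (2019), and uses a total-variance argument in the manner of Azar et al. (2013). Part 2 of Theorem 3.2 adapts the two-identical-actions example of Li et al. to arbitrary rates and batches. Bonnerjee et al. (2026) study the value error and limit laws of Q-learning when the rate decays polynomially to zero.

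**Residual bounds.** Cominetti et al. (2014) bound the residual of averaged nonexpansive iterations through sums of Bernoulli variables. Bravo and Cominetti (2024) treat stochastic iterations by adding up the norms of averaged errors. Our proof also represents the iteration by a random clock, but it preserves cancellation between errors at different times. Its use of a small perturbation together with concentration resembles an argument from spin-glass theory (Ghirlanda and Guerra, 1998).

### 3.2 An optimal schedule

**Corollary 3.3 (Cost of the greedy policy).** Let $\varepsilon\in(0,1]$.

1. Take $B_t=1$ and $\eta=8\log(1+6HL)/T$. Let $n$ be the least integer with $(1+\eta)^n\ge1+6HL$. Use $\eta_t=\eta(1+\eta)^{T-t}$ on the last $n$ steps and arbitrary rates before them. If $T\ge CL^8H^4/\varepsilon^2$, then $\widehat\pi$ is $\varepsilon$-optimal with probability at least $1-\delta$.
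2. With $B_t=1$ and either $\eta_t=6HL/T$ or $\eta_t=(1+t/(14HL))^{-1}$, the same holds if $T\ge CL^8H^5/\varepsilon^2$.
3. In the setting of Theorem 3.2, success with probability $1/2$ requires:
   - $N\ge cH^4/\varepsilon^2$ for every schedule;
   - $T(1+\log T)\ge cH^5/\varepsilon^2$ if $B_t=1$, $\eta_t$ is nonincreasing and $t\eta_t$ is nondecreasing;
   - $T\ge cH^{9/2}/\varepsilon^2$ if $B_t=1$ and $\eta_t=\eta_1(1-(t-1)/T)$.

**Interpretation.** Geometric decay is optimal among all schedules up to logarithmic factors. The second lower bound covers all constant and rescaled linear rates, and the rates $t^{-p}$ with $0\le p\le1$. The third shows that linear decay to zero is also suboptimal. The proof is in Appendix B.2.

### 3.3 Proof sketch

Read time backward, measured in remaining mass. With the samples fixed, Q-learning computes the value of a control problem. In this problem a particle moves between state–action pairs at the rings of a Poisson clock and collects the sampling noise as an extra reward.

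On a window of length $\ell\ge1$, speed up the clock on one part and slow it down on another, by a relative amount slightly below $\ell^{-1/2}$. The law of the particle barely changes. The change in the value of the greedy strategy measures the difference between the average residuals on the two parts.

The perturbed problem is also the original problem with its noise reparametrized in time. After a Gaussian approximation, that noise has almost the same law as before. Gaussian concentration then shows that the optimal value barely changes. Hence the average residuals at adjacent dyadic scales are close.

Summing over scales gives noise at remaining mass $u$ a weight of about $1/(1+u)$ in the squared residual. Its variance is proportional to a rate of at most $\eta_T(1+u)$, so the two factors cancel. The total variance collected by any strategy is $O(H^2)$, which gives $H\sqrt{\eta_T}$.

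## 4 Conclusion

With its best schedule, synchronous Q-learning needs $\widetilde\Theta(H^4/\varepsilon^2)$ samples per pair to return an $\varepsilon$-optimal policy. Geometric decay makes the policy as cheap as the table, while the standard schedules cost an additional factor $H$. No schedule closes the remaining factor $H$ to the minimax rate. Asynchronous sampling and data-dependent rates are natural next cases.

---

# Supplementary Material

## A Appendix Preliminaries

### A.1 Conventions

Assumption 1 holds throughout the proof of Theorem 3.1. We condition on the steps that are not late and renumber the others, keeping the value of $L$. Thus every step is late.

Part A gives $6HL\le r_0\le T\eta_T(1+6HL)$, so $\eta_T\ge1/(2T)$. Also $6HL\le T$. Put
$$\ell_0=2HL,\qquad\omega=H^{3/2}\eta_{\max}L.$$
Since $e^{-L/2}\le1/T$, the quantities $H/T$, $He^{-L}$ and $He^{-L/2}\sqrt{L\eta_{\max}}$ are all at most $C\omega$.

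### A.2 Noise and total variance

Write $s_t(x)$ for the sample at step $t$. Then
$$Q_t-Q_{t-1}=\eta_t(\mathcal TQ_{t-1}-Q_{t-1}+\xi_t+\zeta_t),$$
where
$$\xi_t(x)=\gamma\big[V^*(s_t(x))-PV^*(x)\big],$$
and $\zeta_t$ is the same expression with $V_{t-1}-V^*$ in place of $V^*$. The variables $\xi_t(x)$ are independent, centered and bounded by $H$. Denote their variances by $\sigma^2(x)\le H^2/4$. The $\zeta_t$ are martingale differences with $\|\zeta_t\|\le2\|Q_{t-1}-Q^*\|$.

Let $\varphi(y)=2Hy-y^2$, which increases on $[0,H]$, and set $\Phi=\varphi(Q^*)\in[0,H^2]^{\mathcal X}$. Then $\overline\Phi=\varphi(V^*)$. Since $0\le\gamma PV^*\le Q^*$,
$$\sigma^2+\gamma P\overline\Phi=\varphi(\gamma PV^*)-\gamma(1-\gamma)P\big[(V^*)^2\big]\le\Phi.\tag{2}$$

### A.3 Backward time

Step $t$ occupies the interval $I_t=[r_t,r_{t-1}]$. Define $Q(u)$ by linear interpolation of $Q(r_t)=Q_t$, with $Q(u)=Q_0$ for $u>r_0$. In particular $Q(0)=Q_T$. Let
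$$Z(u)=\mathcal TQ(u)-Q(u).$$
Then $\|Z(u)\|\le H$, the path $Q$ is $H$-Lipschitz, and $Z$ is $2H$-Lipschitz. On $[0,r_0]$ we have
$$-Q'=Z+M'+D',\tag{3}$$
where the continuous paths $M,D$ start at zero and, on $I_t$, satisfy
$$M'(u)=\xi_t,\qquad D'(u)=\zeta_t+Z(r_{t-1})-Z(u).$$

Define $\eta(u)$ by linear interpolation of $\eta(r_t)=\eta_t$, with $\eta(u)=\eta_1$ for $u>r_1$. A ratio of positive affine functions is monotone, so part A implies
$$\eta(u)\text{ is nondecreasing},\qquad\eta(u)/(1+u)\text{ is nonincreasing}.\tag{4}$$
In particular $\eta(u)\le\eta_T(1+u)$.

### A.4 Flows

Fix a starting point $(r,x)$, a measurable path of deterministic policies $(\pi_u)$, and a rate $\lambda(u)\in[1/2,3/2]$. The associated *flow* solves
$$\mu_u'=\lambda(u)\,\mu_u(\gamma P^{\pi_u}-I),\qquad\mu_r=\delta_x.$$
It is the sub-probability law of a particle driven by a Poisson clock of intensity $\lambda$. At a ring at time $u$, the particle is killed with probability $1-\gamma$ and otherwise moves according to $P^{\pi_u}$. We have $\|\mu_u'\|_1\le2\lambda(u)$. At unit rate, $\|\mu_u\|_1=e^{-(u-r)/H}$.

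For a unit-rate flow $\nu$ on an interval, define
$$v(\nu)=\int\nu_u(\sigma^2+\gamma P^{\pi_u}\sigma^2)\,du=\int(2\nu_u+\nu_u')\sigma^2\,du.$$
By (2), $\nu_u\sigma^2\le-\nu_u'\Phi$. Hence $\int\nu_u\sigma^2\,du\le H^2$, and
$$v(\nu)\le3H^2.\tag{5}$$

Every policy satisfies $\gamma P^\pi Q(u)-Q(u)\le Z(u)-R$, with equality if it is greedy for $Q(u)$. Differentiate $\mu_uQ(u)$ using (3), and integrate over $[r,r+\ell]\subset[0,r_0]$. This gives
$$\int\lambda\mu R\,du+\mu_{r+\ell}Q(r+\ell)+\int\mu\,d(M+D)\le Q(r,x)+\int(\lambda-1)\mu Z\,du,\tag{6}$$
with equality along a path of greedy policies.

Let $g_u$ be greedy for $Q(u)$, with a fixed rule for ties. Let $\mu^{r,x}$ be its unit-rate flow from $(r,x)$, and put $b(u)=\sigma^2+\gamma P^{g_u}\sigma^2\le H^2$. Define
$$\Pi_\ell f(r,x)=\frac1\ell\int_r^{r+\ell}\mu^{r,x}_uf(u)\,du,\qquad Y_\ell(r,x)=\frac2\ell\int_{r+\ell/2}^{r+\ell}\mu^{r,x}_uZ(u)\,du.$$
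Finally, set
$$K=\lceil\log_2(\ell_0T)\rceil\le CL,\qquad\ell_k=2^{-k}\ell_0,\qquad\kappa=\frac1{8K},\qquad q=\frac{2L}\kappa\le CL^2.$$

## B Assembling the proofs of the main results

### B.1 Proof of Theorem 3.1

The proof uses two estimates from the following appendices. Lemma C.1 provides an event $\mathcal E$ of probability at least $1-\delta/2$ on which $D$ is small. Lemma D.3 concerns fixed $r\in[0,\ell_0]$, $\ell\in(0,\ell_0]$ and $x$. It shows that on $\mathcal E$, outside an event of probability at most $C|\mathcal X|TLe^{-L}$,
$$|Y_{\ell/2}-Y_\ell|\le4\kappa\,\Pi_\ell|Z|+Cq\sqrt{L\,\eta(r+\ell)\,\Pi_\ell b}+Cq\sqrt{\ell_0}\,\omega\quad\text{at }(r,x).\tag{7}$$

**(1) Summing over scales.** Killing gives $|Y_{\ell_0}|\le He^{-L}$. The function $u\mapsto\mu_u^{r,x}Z(u)$ is $4H$-Lipschitz and $\ell_K\le1/T$, so $|Y_{\ell_K}-Z|\le4H/T$. Define
$$\Pi=\frac1K\sum_{k=0}^{K-1}\Pi_{\ell_k},\qquad\Gamma(r,x)=\frac1K\sum_{k=0}^{K-1}\sqrt{\eta(r+\ell_k)\,\Pi_{\ell_k}b(r,x)}.$$
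On $\mathcal E$, let $\mathcal B$ be the set of $r\le\ell_0$ at which (7) fails for some $x$ and some $\ell_k$ with $k<K$. Off $\mathcal E$, let $\mathcal B$ be empty.

Sum (7) over the scales where it holds, and use $|Z|\le H$ at all other times. On $\mathcal E$ we obtain, for all $r\ge0$ and all $x$,
$$|Z|\le\tfrac12\Pi|Z|+f,\qquad f=CKq\big(\sqrt L\,\Gamma+\sqrt{\ell_0}\,\omega\big)+H\mathbf 1_{\{r\in\mathcal B\}}+H\mathbf 1_{\{r>\ell_0\}}.$$
The operator $\Pi$ is positive, $\Pi1\le1$, and $Z$ is bounded. Iterating gives
$$|Z(0,x)|\le\sum_{j\ge0}2^{-j}\,\Pi^jf(0,x).\tag{8}$$

Greedy flows compose, so
$$\Pi^jf(0,x)=\mathbb E'\big[\mu^{0,x}_{S_j}f(S_j)\big].$$
Here $\mathbb E'$ averages over an auxiliary sum $S_j$ of $j$ independent increments. Each increment is drawn by choosing $k<K$ uniformly and then a uniform point of $[0,\ell_k]$.

**(2) The main term.** In $\Pi^j\Gamma$, fix the $j$ scales in $\Pi^j$ and the scale in $\Gamma$. Let $\ell$ be the largest of them. All times involved are at most $(j+1)\ell$, so by (4) the factor $\eta(\cdot)$ is at most $\eta_T(j+2)(\ell\vee1)$.

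Given the scales, $S_{j+1}$ has density at most $1/\ell$. By (5) and $b\le H^2$, the conditional mean of $\mu^{0,x}_{S_{j+1}}b(S_{j+1})$ is therefore at most $3H^2/(\ell\vee1)$. Cauchy–Schwarz gives
$$\Pi^j\Gamma(0,x)\le H\sqrt{3(j+2)\eta_T}.$$

**(3) The exceptional times.** By killing, the indicator of $r>\ell_0$ contributes at most $2He^{-2L}$ to (8). For every $x$, the indicator of $\mathcal B$ contributes at most
$$\Xi=H\sum_{j\ge0}2^{-j}\,\mathbb P'(S_j\in\mathcal B).$$
The law of $S_j$ does not depend on the samples. By Fubini's theorem and the choice of $C_0$,
$$\mathbb E\,\Xi\le2H\sup_r\mathbb P(r\in\mathcal B)\le CH|\mathcal X|^2TKLe^{-L}\le\frac{\delta H}{2T}.$$
Thus $\Xi\le H/T$ with probability at least $1-\delta/2$.

Combining the three steps, with probability at least $1-\delta$,
$$\|Z(0)\|\le CKq\big(\sqrt L\,H\sqrt{\eta_T}+\sqrt{\ell_0}\,\omega\big).$$
Since $Kq\le CL^3$, this is the theorem. ∎

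### B.2 Proof of Corollary 3.3

**Part 1.** The condition on $T$ gives $\eta\le CL/T\le1$ and $n\le T/4+1\le T$. For $i\le n$ we have $1+r_{T-i}=(1+\eta)^i$. Hence the late steps are the last $n$ steps, and they satisfy part A of Assumption 1. Also $\eta_{\max}\le7HL\eta\le CHL^2/T$, which gives part B. Theorem 3.1 and (1) yield
$$\|V^*-V^{\widehat\pi}\|\le C\Big(\frac{L^4H^2}{\sqrt T}+\frac{L^7H^4}T\Big)\le\varepsilon.$$

**Part 2.** Both schedules have $r_0\ge6HL$, and part A is immediate for the constant rate. For the rescaled linear rate,
$$\frac{\eta_t}{\eta_{t+1}}=1+\frac{\eta_t}{14HL}\le1+\frac{\eta_{t+1}}{7HL}.$$
On late steps $1+r_{t+1}\le7HL$, so part A holds. Multiplying these ratios gives $\eta_{\max}\le e\eta_T$. In both cases $\eta_{\max}\le CHL/T$, so part B holds. The policy error is at most $C(L^4H^{5/2}/\sqrt T+L^6H^4/T)\le\varepsilon$.

**Part 3.** We apply part 1 of Theorem 3.2. The first claim follows from $N\ge N_{\rm end}$.

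For the second, monotonicity gives $N_{\rm end}\le1+1/(2\eta_T)\le3/(2\eta_T)$, so $\eta_T\le C\varepsilon^2/H^4$. Moreover $\eta_t\le T\eta_T/t$, so $H/4\le r_0\le T\eta_T(1+\log T)$.

For linear decay, the last $m$ steps have mass at least $r_0m^2/T^2$. Hence $N_{\rm end}\le1+T/\sqrt{2r_0}$. Since $N_{\rm end}\ge H^4/(400\varepsilon)^2\ge2$, the third claim follows. ∎

## C The Remainder Term

**Lemma C.1 (Oscillation of the remainder).** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which $\|D(u)-D(u')\|\le C\omega$ for all $u,u'\in[0,2\ell_0]$ with $|u-u'|\le1$.

*Proof.* We first bound $Q_t-Q^*$. Let
$$w_{j,t}=\eta_j\prod_{i=j+1}^t(1-\eta_i).$$
These weights are at most $\eta_{\max}$ and sum over $j\le t$ to at most one. Each concentration bound below fails with probability at most $2e^{-L}$. We use at most $C|\mathcal X|T^2$ of them, and $\mathcal E$ is the event that all hold.

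By Bernstein's inequality, $\sigma\le\sigma^2/\sqrt H+\sqrt H$, and part B,
$$\Big|\sum_{j\le t}w_{j,t}\xi_j\Big|\le C\big(\sigma\sqrt{\eta_{\max}L}+H\eta_{\max}L\big)\le\rho:=k\Big(\frac{\sigma^2}{\sqrt H}+\sqrt H\Big),$$
where $k=C\sqrt{\eta_{\max}L}$. Put $\Psi=k(\Phi/\sqrt H+H^{3/2})$ and $\psi=2kH^{3/2}$. By (2),
$$0\le\Psi\le\psi,\qquad\gamma P\overline\Psi\le\Psi-\rho.\tag{9}$$

Define
$$p_t=\prod_{j\le t}\Big(1-\frac{\eta_j}{2H}\Big),\qquad m_t=2Hp_t+4\psi,\qquad\widetilde\zeta_t=\zeta_t\mathbf 1\{\|Q_{t-1}-Q^*\|\le m_{t-1}\}.$$
We have $m_i\ge(1-\eta_i/2)m_{i-1}$ and $(1-\eta_i/2)^2\ge1-\eta_i$. Therefore $w_{j,t}^2m_{j-1}^2\le4\eta_{\max}w_{j,t}m_t^2$. Azuma's inequality and part B give
$$\Big\|\sum_{j\le t}w_{j,t}\widetilde\zeta_j\Big\|\le C\sqrt{\eta_{\max}L}\,m_t\le\frac{m_t}{4H}.$$

The table $E_t=Q_t-Q^*-\sum_{j\le t}w_{j,t}(\xi_j+\zeta_j)$ satisfies
$$E_{t+1}=(1-\eta_{t+1})E_t+\eta_{t+1}\gamma P(V_t-V^*).$$
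We show by induction that $\widetilde\zeta_j=\zeta_j$ for $j\le t$ and that
$$|E_t|\le\Psi-\rho+Hp_t+\psi.$$
This holds at $t=0$, because $\Psi\ge\rho$. If it holds at $t$, then
$$|Q_t-Q^*|\le\Psi+(H+\tfrac12)p_t+(1+\tfrac1H)\psi\le m_t,$$
so $\widetilde\zeta_{t+1}=\zeta_{t+1}$. By (9),
$$\gamma P|V_t-V^*|\le\Psi-\rho+(H-\tfrac12)p_t+\psi.$$
Substituting this into the recursion completes the induction.

If $I_t\subset[0,2\ell_0]$, then mass at least $2HL$ precedes step $t$. Thus $p_{t-1}\le e^{-L}$ and $m_{t-1}\le C\psi$. For each run of such steps with mass at most one, Azuma's inequality gives
$$\Big\|\sum_t\eta_t\widetilde\zeta_t\Big\|\le C\psi\sqrt{\eta_{\max}L}\le C\omega.$$
The two incomplete steps at the ends of an interval add at most $CH\eta_{\max}$. So does the term $Z(r_{t-1})-Z(u)$ in $D'$. ∎

## D Comparison of Adjacent Scales

Fix $r\in[0,\ell_0]$, $\ell\in(0,\ell_0]$ and $x$. All flows in this section start from $(r,x)$, and unmarked integrals run over the window $[r,r+\ell]$. Define
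$$h=\mathbf 1_{[r+\ell/4,\,r+\ell/2)}-\tfrac12\mathbf 1_{[r+\ell/2,\,r+\ell]},\qquad\theta=\frac1{q\sqrt{\ell\vee1}},\qquad\eta_+=\eta(r+\ell).$$
For either choice of sign, let
$$\lambda=1\pm\theta h,\qquad\Lambda(u)=r+\int_r^u\lambda.$$
Since $\int h=0$, the map $\Lambda$ is an increasing bijection of the window. Write $\mu=\mu^{r,x}$, and let $\mu^\lambda$ be the flow of the same policies $(g_u)$ at rate $\lambda$.

### D.1 The effect on the flow

**Lemma D.1.** For every table $f$ and every $u$ in the window,
$$|\mu_u^\lambda f-\mu_uf|\le\kappa\,\mu_u|f|+Ce^{-L}\|f\|.$$

*Proof.* Hold the samples fixed. The likelihood ratio of the rate-$\lambda$ clock to the unit-rate clock is $\mathcal L=\prod_i\lambda(u_i)$, where the $u_i$ are the rings in the window. Under the unit-rate clock, $\mathbb E\mathcal L^p=\exp\int(\lambda^p-1)$.

For $q\ge2$ and $|z|\le1/q$, we have $(1+z)^{\pm q}\le1\pm qz+3q^2z^2$. Therefore $\mathbb E\mathcal L^{\pm q}\le\exp(3q^2\theta^2\ell)\le e^3$. It follows that
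$$\mathbb E(|\mathcal L-1|-\kappa)_+\le e^3\big[(1+\kappa)^{1-q}+(1-\kappa)^q\big]\le Ce^{-\kappa q/2}=Ce^{-L}.$$
The difference in the lemma equals $\mathbb E[(\mathcal L-1)f(X_u)]$, where $X_u$ is the particle and $f=0$ after killing. The claim follows. ∎

### D.2 The effect on the value

For a unit-rate flow $\nu$, put
$$J(\nu)=\int\nu_uR\,du+\nu_{r+\ell}Q(r+\ell).$$
Inequality (6) reads
$$J(\nu)+\int\nu_u\,d(M+D)(u)\le Q(r,x).\tag{10}$$
The next lemma says that (10) nearly survives the time change.

**Lemma D.2.** On $\mathcal E$, outside an event of probability at most $C|\mathcal X|TLe^{-L}$, every unit-rate flow $\nu$ satisfies
$$J(\nu)+\int\nu_{\Lambda(u)}\,d(M+D)(u)\le Q(r,x)+C(\ell\wedge1)\sqrt{L\eta_+v(\nu)}+C\ell\omega.$$

*Proof for $\ell\le1$.* The difference $\nu_{\Lambda(u)}-\nu_u$ vanishes at both ends of the window. Integration by parts gives
$$\int(\nu_{\Lambda(u)}-\nu_u)\,d(M+D)(u)=\int\nu'_\tau\big[(M+D)(\tau)-(M+D)(\Lambda^{-1}(\tau))\big]\,d\tau.$$
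Apply Bernstein's inequality at the endpoints of the window and at the breakpoints of the piecewise linear path $M$. Outside an event of probability $C|\mathcal X|Te^{-L}$, every coordinate $M(\cdot,y)$ oscillates on the window by at most
$$C\big(\sigma(y)\sqrt{L\eta_+\ell}+H\eta_{\max}L\big).$$
On $\mathcal E$, the path $D$ oscillates by at most $C\omega$.

We have $\int\|\nu'\|_1\le2\ell$. Since $|\nu'|\le\nu+\gamma\nu P^\pi$, Cauchy–Schwarz also gives $\int|\nu'|\sigma\le\sqrt{2\ell\,v(\nu)}$. The integral above is therefore at most $C\ell\sqrt{L\eta_+v(\nu)}+C\ell\omega$. Adding (10) proves the claim.

*Proof for $\ell>1$.* We proceed in four steps.

**(1) Gaussian approximation.** Choose a step $t_1$ with $r+\ell\in I_{t_1}$, and condition on steps $1,\dots,t_1$. This fixes $Q(r+\ell)$ and hence the functional $J$.

Apply Lemma F.1 independently for each $y$ to $(\xi_t(y))_{t>t_1}$. It gives independent variables $\chi_t(y)\sim\mathcal N(0,\sigma^2(y))$ such that all partial sums of $\xi_t-\chi_t$ have norm at most $CHL$, except with probability $|\mathcal X|e^{-L}$. In particular $\|\chi_t\|\le CHL$.

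Put $\widetilde\eta_t^2=\int_{I_t}\eta(u)\,du$. Using additional independent randomness, construct independent Brownian motions $W(\cdot,y)$ such that
$$G(u,y)=\sigma(y)\int_0^u\sqrt{\eta(\tau)}\,dW(\tau,y)$$
has increment $\widetilde\eta_t\chi_t(y)$ on $I_t$ for $t>t_1$.

The rates are monotone, so summation by parts bounds $\sum\eta_t(\xi_t-\chi_t)$ over any run of steps by $CHL\eta_{\max}$. Part A gives $0\le\widetilde\eta_t-\eta_t\le\eta_t^2$. Hence $\sum(\widetilde\eta_t-\eta_t)\chi_t$ obeys the same bound over runs of mass at most one. Within each single step, $M$ and $G$ oscillate by at most $CH\eta_{\max}\sqrt L$, except with total probability $C|\mathcal X|Te^{-L}$. Thus $M-G$ oscillates by at most $C\omega$ on every subinterval of the window of length at most one.

Now integrate by parts on $\lceil\ell\rceil$ such subintervals. On $\mathcal E$, replacing $M+D$ by $G$ changes each of $\int\nu_u\,d(M+D)$ and $\int\nu_{\Lambda(u)}\,d(M+D)$ by at most $C\ell\omega$, uniformly in $\nu$.

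**(2) Concentration.** Fix $z>0$ such that some unit-rate flow has $v(\nu)\le z$. Define
$$F_\Lambda=\sup_{v(\nu)\le z}\Big\{J(\nu)+\int\nu_{\Lambda(u)}\,dG(u)\Big\},\qquad F=\sup_{v(\nu)\le z}\Big\{J(\nu)+\int\nu_u\,dG(u)\Big\}.$$
The suprema range over all measurable policy paths, so the index set is deterministic. The integrals are defined pathwise by integration by parts. They are bounded on this uniformly Lipschitz family and continuous under uniform convergence. We may therefore restrict both suprema to a countable dense subset.

Each integral has variance at most $2\eta_+z$, because $\nu_u(y)^2\le\nu_u(y)$ and $\lambda\ge1/2$. By Lemma F.2, both suprema are within $C\sqrt{L\eta_+z}$ of their means, except with probability $4e^{-L}$.

**(3) Comparison of the means.** We have $\int\nu_{\Lambda(u)}\,dG(u)=\int\nu_\tau\,d(G\circ\Lambda^{-1})(\tau)$. The increments of $G\circ\Lambda^{-1}$ have the same law as those of $\sigma\int\alpha\,dW$, where
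$$\alpha(\tau)=\sqrt{\eta(u)/\lambda(u)},\qquad u=\Lambda^{-1}(\tau).$$
Since $|\tau-u|\le\theta(u-r)\le\theta(1+u)$, property (4) gives $\eta(\tau)/\eta(u)\in[1-\theta,1+\theta]$. Hence $\beta=\alpha-\sqrt\eta$ satisfies $|\beta|\le C\theta\sqrt{\eta_+}$, and
$$\mathbb EF_\Lambda-\mathbb EF\le\mathbb E\sup_{v(\nu)\le z}\sum_y\sigma(y)\int\nu_\tau(y)\beta(\tau)\,dW(\tau,y).\tag{11}$$

Let
$$U(u,y)=\int_u^{r+\ell}e^{-(\tau-u)}\beta(\tau)\,dW(\tau,y).$$
The Gaussian maximal inequality gives $\mathbb E\|U(u)\|^2\le C\theta^2\eta_+L$. Substitute into (11) the identity
$$\nu_\tau=e^{-(\tau-r)}\delta_x+\int_r^\tau e^{-(\tau-u)}\gamma\nu_uP^{\pi_u}\,du.$$
With entrywise multiplication by $\sigma$, the sum in (11) becomes
$$\sigma(x)U(r,x)+\int\gamma\nu_uP^{\pi_u}\big(\sigma U(u)\big)\,du.$$

Since $\nu_u(x)\ge e^{-(u-r)}$ and $\ell>1$, we have $\sigma^2(x)\le2z$. By Cauchy–Schwarz, the last display is at most
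$$\sqrt{2z}\,\|U(r)\|+\sqrt z\,\Big(\int\|U(u)\|^2du\Big)^{1/2}.$$
This bound does not depend on $\nu$. As $\theta\sqrt\ell\le1$,
$$\mathbb EF_\Lambda-\mathbb EF\le C\theta\sqrt{\ell L\eta_+z}\le C\sqrt{L\eta_+z}.$$

**(4) Choice of the level.** Steps 2 and 3 give $F_\Lambda\le F+C\sqrt{L\eta_+z}$. Step 1 and (10) give $F\le Q(r,x)+C\ell\omega$.

Take a union bound over the $O(L)$ levels $z=2^jH^2e^{-L}\le6H^2$, $j\ge0$, whose index sets are nonempty. By (5), every flow has a level with $v(\nu)\le z\le2v(\nu)+H^2e^{-L}$. The term $H^2e^{-L}$ contributes at most $C\omega$. Replacing $G$ by $M+D$ completes the proof. ∎

### D.3 The residual increment

**Lemma D.3.** On $\mathcal E$, inequality (7) holds outside an event of probability at most $C|\mathcal X|TLe^{-L}$.

*Proof.* The path $\nu=\mu^\lambda\circ\Lambda^{-1}$ is the unit-rate flow of the policies $g_{\Lambda^{-1}(\tau)}$. It depends on the samples, which is permitted because Lemma D.2 holds for all flows simultaneously.

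The equality case of (6) for $\mu^\lambda$, after a change of variables in the reward integral, gives
$$J(\nu)+\int\nu_{\Lambda(u)}\,d(M+D)(u)=Q(r,x)\pm\theta\int h\,\mu^\lambda Z\,du.$$
Apply Lemma D.2 and divide by $\theta\ell/4$. This yields
$$\pm\frac4\ell\int h\,\mu^\lambda Z\,du\le Cq\sqrt{L\eta_+v(\nu)/\ell}+Cq\sqrt{\ell_0}\,\omega.$$

We use Lemma D.1 on both sides. On the right,
$$\frac{v(\nu)}\ell=\frac1\ell\int\lambda\mu^\lambda b\,du\le3\Pi_\ell b+CH^2e^{-L}.$$
On the left, replacing $\mu^\lambda$ by $\mu$ costs at most $4\kappa\Pi_\ell|Z|+CHe^{-L}$. Finally,
$$\frac4\ell\int h\,\mu Z\,du=Y_{\ell/2}-Y_\ell.$$
The two choices of sign give (7). ∎

## E Lower Bounds for Every Schedule

This section proves Theorem 3.2. It does not use Assumption 1.

### E.1 The instance

Let $\Delta=2\varepsilon/H$. The MDP has the following states.

- **Three absorbing states** $s_+,s_-,s_\circ$ pay $1$, $0$ and $4/H$ respectively, under both actions.
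- **One delay state.** Its first action pays $1$ and moves to $s_-$. Its second pays $0$ and moves to $s_\circ$.
- **Eight trap states.** The action *gamble* pays $1/2$ and moves to $s_+$ or $s_-$ with equal probability. The action *wait* pays $1/2-\Delta$ and stays.
- **One tie state.** Both actions pay $1/2$, stay with probability $\gamma$, and move to each of $s_+,s_-$ with probability $1/(2H)$.

The trap and tie states have optimal value $H/2$. Define
$$p_t=\prod_{j\le t}(1-\eta_j/H),\qquad\alpha_t=\tfrac H2(1-p_t),\qquad w_{j,t}=\eta_j\prod_{i=j+1}^t(1-\eta_i).$$
An absorbing state with reward $\rho$ has $V_t=\rho H(1-p_t)$. In particular $V_t(s_\pm)=\alpha_t\pm\alpha_t$, and
$$\alpha_t=(1-\eta_t)\alpha_{t-1}+\eta_t(\tfrac12+\gamma\alpha_{t-1}).$$

### E.2 The greedy policy

Suppose $r_0<H/4$. Then $1-p_t<1/4$ for all $t$. At the delay state, the first entry of $Q_T$ exceeds the second by
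$$\sum_tw_{t,T}\big(1-4\gamma(1-p_{t-1})\big)>0.$$
The greedy policy takes the first action and loses $4\gamma-1>1$. Success therefore requires $r_0\ge H/4$, which we now assume.

Fix a trap state. Let $n_t$ and $y_t$ be its entries for *gamble* and *wait*, each minus $\alpha_t$. With $S_t$ an average of $B_t$ independent uniform signs,
$$n_t=(1-\eta_t)n_{t-1}+\eta_t\gamma\alpha_{t-1}S_t,$$
$$y_t=(1-\eta_t)y_{t-1}+\eta_t\big(\gamma(n_{t-1}\vee y_{t-1})-\Delta\big).$$
Bounding the maximum below by $n_{t-1}$ gives
$$y_T-n_T\ge W-\Delta,\qquad W=-\gamma\sum_j\alpha_{j-1}(f_j-\gamma f'_j)S_j,$$
where $f_j=w_{j,T}$ and $f'_j=\sum_{t>j}w_{t,T}w_{j,t-1}$.

To bound these coefficients, toss independent coins with head probabilities $\eta_t$. Then $f_j$ is the probability that the last head is at $j$, and $f'_j$ is the probability that the second-to-last head is at $j$. Let $t_*$ be the first step of the terminal window. Then $r_{t_*}<1/2\le\eta_{t_*}+r_{t_*}$, so
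$$\sum_{j\ge t_*}(f_j-\gamma f'_j)\ge\mathbb P(\text{exactly one head in }[t_*,T])\ge\frac{\eta_{t_*}+(1-\eta_{t_*})r_{t_*}}2\ge\frac18.$$

Mass at least $H/4-3/2\ge H/5$ precedes the window. Hence $\alpha_{j-1}\ge H/12$ for $j\ge t_*$. Cauchy–Schwarz gives
$$\mathbb EW^2\ge\Big(\frac{\gamma H}{12}\Big)^2\sum_{j\ge t_*}\frac{(f_j-\gamma f'_j)^2}{B_j}\ge\frac{H^2}{10^4N_{\rm end}}.$$

The variable $W$ is a weighted sum of independent signs. It is symmetric and satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P\big(W>\tfrac12\sqrt{\mathbb EW^2}\big)\ge\frac3{32}.$$

If $N_{\rm end}<H^4/(400\varepsilon)^2$, this threshold exceeds $\Delta$. Each trap then selects *wait* with probability at least $3/32$, independently of the others. Waiting loses $H\Delta=2\varepsilon$. The probability of success is at most $(29/32)^8<1/2$, which proves part 1. ∎

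### E.3 The value table

The error at $s_+$ is $Hp_T$. If $r_0<H/4$, this is at least $3H/4$. We may therefore assume $r_0\ge H/4$.

Encode each sample at the tie state as $1$, $-1$ or $0$, according to whether it is $s_+$, $s_-$ or the tie state. For action $i\in\{1,2\}$, let $S_t^i$ be the batch mean and $O_t^i$ the fraction of zeros. Let $n_t^i$ be the table entry minus $\alpha_t$, and put $v_t=n_t^1\vee n_t^2$. Then
$$n_t^i=(1-\eta_t)n_{t-1}^i+\eta_t\gamma\big(\alpha_{t-1}S_t^i+v_{t-1}O_t^i\big).$$
With $m_t=\mathbb En_t^1=\mathbb En_t^2$ and $d_t=n_t^1-n_t^2$, this gives
$$m_t=\big(1-(1-\gamma^2)\eta_t\big)m_{t-1}+\tfrac12\gamma^2\eta_t\,\mathbb E|d_{t-1}|.\tag{12}$$

We next bound $\mathbb E|d_t|$ from below. Condition on all the differences $S_j^1-S_j^2$. Distinct steps remain independent. Exchanging the two batches of step $j$ and negating their entries preserves their law and $S_j^1-S_j^2$, but negates $O_j^1-O_j^2$. Thus $v_{j-1}(O_j^1-O_j^2)$ has conditional mean zero. Jensen's inequality gives
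$$\mathbb E|d_t|\ge\gamma\,\mathbb E\Big|\sum_{j\le t}w_{j,t}\alpha_{j-1}(S_j^1-S_j^2)\Big|.\tag{13}$$

Let $\mathcal J=\{t:r_t<H/16\}$. Its mass lies between $H/16$ and $H/16+1$. For $t\in\mathcal J$, take the shortest run of steps ending at $t-1$ with mass at least $1/2$, and let $k_t$ be the sum of its batch sizes. Mass at least $3H/16-5/2\ge H/10$ precedes this run. On the run we therefore have $\alpha_{j-1}\ge H/22$, and the weights $w_{j,t-1}$ sum to at least $1-e^{-1/2}\ge1/3$.

Apply (13) at time $t-1$. Discard the second action and all samples outside the run, and then average over permutations of the remaining samples. By Jensen's inequality, neither operation increases the expected absolute value. Hence
$$\mathbb E|d_{t-1}|\ge cH\,\mathbb E|\Sigma_{k_t}|/k_t,$$
where $\Sigma_k$ is a sum of $k$ encoded samples.

With $z=k/H$, we have $\mathbb E\Sigma_k^2=z$ and $\mathbb E\Sigma_k^4\le3z^2+z$. Hölder's inequality gives $\mathbb E|\Sigma_k|\ge z/\sqrt{1+3z}$. Therefore
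$$\mathbb E|d_{t-1}|\ge c\,(1+3k_t/H)^{-1/2}.$$

Step $j$ belongs to the run for $t$ only if $t>j$ and $\sum_{j<i<t}\eta_i<1/2$. These steps $t$ have total mass at most $3/2$, so $\sum_{t\in\mathcal J}\eta_tk_t\le3N/2$.

Now unroll (12). Since $1-\gamma^2\le2/H$, the term from each $t\in\mathcal J$ is multiplied by at least $1-2r_t/H\ge7/8$. The function $k\mapsto(1+3k/H)^{-1/2}$ is convex and decreasing, so
$$m_T\ge cH\big(1+72N/H^2\big)^{-1/2}\ge c\min\{H,\,H^2/\sqrt N\}.$$

The expected signed error at the tie state is $m_T-Hp_T/2$, and the error at $s_+$ is $Hp_T$. The larger of the two is at least $2m_T/3$, which proves part 2. ∎

## F Collected Auxiliary Lemmas

Besides standard scalar inequalities, we use two published results.

**Lemma F.1 (Strong approximation; Sakhanenko, 1984; see Zaitsev, 2013).** Let $X_1,\dots,X_n$ be independent and centered, with $a\,\mathbb E[|X_j|^3e^{a|X_j|}]\le\mathbb EX_j^2$ for some $a>0$ and all $j$. They can be coupled with mutually independent centered Gaussian variables $\chi_j$ of the same variances so that
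$$\mathbb E\exp\Big(ca\max_{k\le n}\Big|\sum_{j\le k}(X_j-\chi_j)\Big|\Big)\le1+a\Big(\sum_j\mathbb EX_j^2\Big)^{1/2}.$$

If $|X_j|\le H$, we may take $a=1/(2H)$. For $n\le T$, Markov's inequality then bounds the maximum by $CHL$ with probability at least $1-e^{-L}$.

**Lemma F.2 (Gaussian concentration; Boucheron et al., 2013, Theorem 5.6).** Let $(G_i)$ be a countable centered Gaussian family with variances at most $s^2$, and let $(c_i)$ be constants. If $F=\sup_i(c_i+G_i)$ is integrable, then
$$\mathbb P(|F-\mathbb EF|>y)\le2e^{-y^2/(2s^2)}.$$

For a finite family, $F$ is an $s$-Lipschitz function of a standard Gaussian vector, which is the cited case. The countable case follows by monotone convergence.

## G Limitations

The results concern the last iterate of tabular Q-learning with synchronous independent samples. The lower bounds assume zero initialization and deterministic rates in $(0,1]$ shared by all pairs. They do not cover data-dependent rates or over-relaxation. The upper and lower bounds differ by logarithmic factors, whose powers we have not optimized.
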